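# How Deep Is a Random Deep Representation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Bhaskara, Ge and Ma showed how to learn all the layers of a sparse random threshold net from its outputs. We ask how many layers are needed to *generate* those outputs, if the generator may choose its own hidden variables.

Consider a random net with a fixed number $t$ of threshold layers, $n$ nodes per layer, degree $d=n^\gamma$ and sparse activity. If the generator may have degree about $d^b$, then $\lceil t/b\rceil$ layers are necessary, whatever its width and its gates, and $\lceil t/b\rceil+1$ threshold layers suffice. If the degree is unrestricted, then for every $t$ the net collapses to two threshold layers with only $o(n)$ nodes between input and output. For sufficiently deep nets in the original parameter regime, one layer requires exponentially many nodes. All the lower bounds hold at statistical distance $1-o(1)$.

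## 1 Introduction

When data come from a deep net, is the depth a property of the data? Arora, Bhaskara, Ge and Ma [ABGM] introduced a model in which this can be asked precisely. A random sparse $0/1$ vector passes through several layers of threshold nodes, wired as sparse random graphs with random weights. Their algorithm sees only the last layer and recovers all the others.

Recovering $t$ layers does not show that $t$ layers are needed. A shallower net might produce the same distribution from entirely different hidden variables. Such savings do occur: a random string followed by its parity can be generated with each output reading two random bits, although parity depends on all its inputs.

There is one result on depth in [ABGM, Section 8]. A single layer that receives *the same input* as a random two-layer net must disagree with it with probability $\Omega(\rho^2)$, where $\rho$ is the input density. Those authors take this to suggest that a random $t$-layer net cannot be represented with $t/2$ layers, and they note that a proof would face open problems in circuit complexity.

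We study the depth needed to *sample* the distribution, with a free choice of hidden variables. It is governed by the degree that the generator is allowed.

(a) With unrestricted degree, the suggestion is false, even when the input must stay the same. Two layers reproduce any fixed number of layers on almost all inputs, using fewer nodes than the original net.

(b) With the original degree, it is true in a strong form. Not even one layer can be saved, at any width and with any gates. Between the two extremes we determine the depth to within one layer.

(c) The collapse stops at two layers. Under a condition on the parameters, a one-layer generator needs a number of nodes polynomially related to the size of a table of all outputs.

**Context.** Most depth separations for neural nets concern the approximation of specially constructed functions, as in Telgarsky [Tel] and the recent ReLU hierarchy of Safran [Saf]. Vardi and Shamir [VS] describe the barriers that threshold circuits pose for such results. Among generative models, Martens and Medabalimi [MM] proved a depth hierarchy for sum-product networks.

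The systematic study of sampling lower bounds began with Viola [Vio]. Lovett and Viola [LV] treat good codes, and [FLRS, KOW] give locality bounds for Hamming slices. Moitra, Mossel and Sandon [MMS] show that broadcasting on a tree cannot be generated with constant locality. Our targets are the typical outputs of a small local net, and our locality bound matches the net's own polynomial locality up to logarithmic factors. We know of no earlier sampling lower bound or depth collapse for the model of [ABGM].

Several ingredients are borrowed. Conditioning on widely read input bits comes from [Vio]. Turning a comparison into equality tests is standard for threshold circuits [GHR, HP]. We narrow the hidden layer with superimposed codes [KS]; sparse activity is also used to save width in [HMVC]. Cutting a source after part of its entropy has been spent is familiar from extractors [KRVZ]. The four-input obstruction for a threshold node is the one used in [ABGM]. Our work there is to find it inside an arbitrary generator.

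## 2 Definitions and Results

Fix an integer $t\ge2$ and constants $\gamma,\delta>0$ with $\gamma t+\delta<1$. Let
$$d=n^\gamma,\qquad k=\Theta(n^{1-\gamma t-\delta}),\qquad \lambda=kd^t/n=\Theta(n^{-\delta}),\qquad N=\binom nk .$$
Thus $\log N=\Theta(k\log n)=n^{\Omega(1)}$.

The *ground truth* has layers $V_0,\dots,V_t$ of $n$ nodes each, numbered from the top. Each pair of nodes in consecutive layers is an edge independently with probability $d/n$. Edge weights are independent and uniform, either in $\{\pm1\}$ or in $[-1,1]$. All results hold for both choices.

Let $G_j$ be the weight matrix into $V_j$, and let $\operatorname{sgn}(x)$ be $1$ for $x>0$ and $0$ otherwise. On input $S\subseteq V_0$ the net computes
$$h^{(0)}=\mathbf 1_S,\qquad h^{(j)}=\operatorname{sgn}(G_jh^{(j-1)}),\qquad F(S)=h^{(t)}.$$
Let $P$ be the distribution of $F(S)$ for a uniform $k$-set $S$. The output has density $\Theta(\lambda)$.

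This is the model of [ABGM] with $0/1$ outputs, as in their depth separation. The regime of their main theorem is $\delta=\gamma$, with one linear layer appended. "With high probability" (whp) means with probability $1-o(1)$ over the ground truth. Implicit constants, including the exponent in $\operatorname{polylog}n$, may depend on all fixed parameters.

**Definition 1.** A *generator of depth $s$* has a top layer of random bits followed by $s$ layers, the last of which has $n$ nodes. The other widths are arbitrary. The top bits are either independent, with any biases, or uniform among the vectors of some fixed Hamming weight. Every other node is a function of its parents in the preceding layer and of a private random variable.

The generator is *deterministic* if it uses no private randomness. It is a *threshold generator* if each node is the $\operatorname{sgn}$ of an affine function of its parents. It has *degree* $\Delta$ if each node has at most $\Delta$ parents and at most $\Delta$ children.

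We measure similarity by the *overlap*
$$\operatorname{ov}(P,Q)=\sum_y\min(P(y),Q(y)),$$
which is one minus the statistical distance.

**Theorem 1 (Collapse).** *Fix $\epsilon>0$. Whp there are matrices $W_1,W_2$ with entries in $[-1,1]$, where $W_1$ has at most $n^{1-\delta+\epsilon}$ rows, such that*
$$F(S)=\operatorname{sgn}\big(W_2\operatorname{sgn}(W_1\mathbf 1_S)\big)$$
*for all but a $1/n$ fraction of the $k$-sets $S$.*

**Theorem 2 (Depth against degree).** *Whp the following hold.*

*(a) For each integer $1\le b\le t$ there is a threshold generator within statistical distance $1/n$ of $P$ that has depth $\lceil (t-1)/b\rceil+1$, degree $d^b\operatorname{polylog}n$ and $n\operatorname{polylog}n$ nodes.*

*(b) Let $\Delta\ge2$ and $\Delta^s\le d^t/\log^4n$. The output distribution $Q$ of every generator of depth $s$ and degree $\Delta$ satisfies*
$$\operatorname{ov}(P,Q)\le \exp(-\Omega(\log^2n)).$$
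*If also $\Delta^s\le k/\log^7n$, the same holds for every deterministic generator of depth $s$ and fan-in $\Delta$, with no bound on fan-out.*

At the degree in part (a), the least possible depth is therefore $\lceil t/b\rceil$ or $\lceil t/b\rceil+1$. It is exactly $\lceil t/b\rceil$ whenever $b$ divides $t-1$.

**Theorem 3 (One layer).** *Suppose $\gamma(t-2)>3\delta$. Whp the following holds. Let $\xi$ be a top layer of $M$ bits as in Definition 1, let $A$ be any real matrix, and let $\theta_1,\dots,\theta_n$ be real random variables independent of each other and of $\xi$. Then the distribution $Q$ of $\operatorname{sgn}(A\xi-\theta)$ satisfies*
$$\operatorname{ov}(P,Q)\le M^2N^{-1/100+o(1)}.$$

Constant $\theta_v$ give threshold generators, and logistic $\theta_v$ give sigmoid belief nets. A table with $M=N$ top nodes, exactly one of them on, generates $P$ exactly. So for any fixed error below $1$, the optimal one-layer size has $\log M=\Theta(k\log n)$. When $\delta=\gamma$, the hypothesis says $t\ge6$.

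**Proof ideas.** An output has about $d^t$ ancestors in the top layer, but on a typical input only a bounded number are active. Its value depends on where their paths meet and on the signs of a few sums of weights. There are only polylogarithmically many cases to distinguish, and each can be recognized by linear equations in the input. This gives the collapse.

For the sparse lower bound, note that an active top node turns on about $(d/2)^t$ outputs together. Independent randomness can imitate this only if one source is read by many of those outputs. Expansion prevents one source from doing this cheaply for many top nodes.

For one layer, we reveal the hidden variables until they determine part, but not all, of the output. Exchanging the revealed parts of two runs then gives four substantially different outputs. We show that any four such outputs of the ground truth contain a pattern that no threshold node can produce.

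## 3 Paths in a random net rarely meet

We need two properties of the ground truth, both proved in Appendix A. Paths always go downward. A path is *positive* if all its weights are positive. A path from $A\subseteq V_0$ is *solitary for $A$* if no other path from $A$ has the same endpoint.

The first property is a multilayer form of the unique neighbor property. It holds for all small sets at once.

**Lemma 4.** *Let $\beta=\log^{-4}n$. Whp:*

*(i) every node has $(1\pm\beta)d/2$ edges of each sign to each adjacent layer;*

*(ii) for every $j\le t$ and every $A\subseteq V_0$ with $|A|\le\beta n/(2d)^t$, only $O(\beta|A|d^j)$ paths from $A$ to $V_j$ are not solitary for $A$.*

Part (ii) applies to all sets of size $O(k)$. Put $D=(d/2)^t$. By (i), each top node starts $(1+o(1))D$ positive paths to $V_t$, and each output ends $(1+o(1))D$ positive paths from $V_0$.

An active node below the top has an active parent, so every active node is reachable from $S$. On a path that is solitary for $A$, each node after the first has just one parent reachable from $A$. This gives the following rule.

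> **Copying.** If a positive path from $a$ to $v$ is solitary for $A$, then for every $S\subseteq A$ the node $v$ is on exactly when $a\in S$.

The second property concerns typical inputs.

**Lemma 5.** *Fix $0<\epsilon<\delta$ and a partition of $V_t$ into groups of at most $n^{\delta-\epsilon}$ nodes. Call $S$ good if at most $r$ paths lead from $S$ to any one node, and at most $r$ lead to any one group. There is a constant $r$ such that whp all but a $1/n$ fraction of the $k$-sets are good.*

## 4 Two layers can represent many

A *formula* is a tree with input bits at its leaves, all at the same depth. Each internal node computes the $\operatorname{sgn}$ of a weighted sum of its inputs.

**Lemma 6.** *Let $r$ be a constant. Let $f$ be a formula of constant depth and size $\operatorname{poly}(n)$, with integer weights of magnitude $\operatorname{poly}(n)$. On the inputs with at most $r$ ones, $f$ equals a $\pm1$ combination of $\operatorname{polylog}n$ threshold functions.*

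*Proof.* Call a set of inputs *flat* if it is the set of $0/1$ solutions of $O(1)$ affine equations $E_i(x)=0$ with integer coefficients of magnitude $\operatorname{poly}(n)$. An intersection of $O(1)$ flat sets is flat.

For a large enough integer $B=\operatorname{poly}(n)$, the equations are equivalent to the single equation $E(x):=\sum_iB^iE_i(x)=0$. The indicator of the set is then $\operatorname{sgn}(E+1)-\operatorname{sgn}(E)$. Since $f(0)=0$, it suffices to partition the inputs of weight $1,\dots,r$ into $\operatorname{polylog}n$ flat sets on each of which $f$ is constant.

STEP 1: *Separate the active leaves.* Name the leaves by distinct binary strings of a common length $O(\log n)$. Let the active leaves be $u_1<\dots<u_m$ in lexicographic order. The *shape* of the input records:

- the number $m$;
- the first position $p_{ij}$ at which $u_i$ and $u_j$ differ, for each $i<j$;
- the bits of every $u_i$ at all of these positions.

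There are $\operatorname{polylog}n$ shapes. Fix one that occurs, and let $B_i$ be the set of leaves that have the recorded bits of $u_i$. These sets are disjoint. Write $\operatorname{pre}_p(u)$ for the integer formed by the bits of $u$ before position $p$. The inputs of this shape are exactly the solutions of
$$\sum_ux_u=m,\qquad \sum_{u\in B_i}x_u=1,\qquad \sum_{u\in B_i}\operatorname{pre}_{p_{ij}}(u)\,x_u=\sum_{u\in B_j}\operatorname{pre}_{p_{ij}}(u)\,x_u,$$
taken over all $i$ and all $i<j$. So each shape is flat. On it, *every* function $g$ of one active leaf is linear in the input:
$$g(u_i)=\sum_{u\in B_i}g(u)\,x_u. \tag{1}$$

STEP 2: *Decide a comparison by equalities.* A *comparison* asks whether $\sum_{i\le m}g_i(u_i)$ is negative, zero or positive. Here the $g_i$ are integer functions with $|g_i|\le2^L$ and $L=O(\log n)$. Put
$$T_j=\sum_{i\le m}\lfloor g_i(u_i)/2^j\rfloor\qquad(0\le j\le L).$$
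By (1), each $T_j$ is linear in $x$ on the fixed shape. We have $|T_L|\le r$ and
$$2T_{j+1}\le T_j\le2T_{j+1}+r.$$
Hence if $|T_{j+1}|>r$, then $|T_j|>r$ and the two have the same sign.

It follows that either $|T_0|\le r$, or there is a unique $j$ with $|T_{j+1}|\le r<|T_j|\le3r$. In the second case $T_0$ has the sign of $T_j$. Record $T_0$ in the first case and $(j,T_{j+1},T_j)$ in the second. This partitions the shape into $O(\log n)$ flat sets, each of which decides the comparison.

STEP 3: *Evaluate the formula.* Follow the paths from $u_1,\dots,u_m$ to the root. At each level make two kinds of comparison.

- For each pair $i,j$, compare the integer names of the nodes on paths $i$ and $j$. This tells us which paths have merged.
- For each $I\subseteq\{1,\dots,m\}$, compare with zero the sum, over $i\in I$, of the weight of the edge used by path $i$ at that level.

These $O(1)$ answers determine $f$. Indeed, a node on none of the paths is off. For any other node, once its active inputs are known, choose one path through each of them. The comparison for that set $I$ gives the value of the node.

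The common refinement of the partitions from Step 2 is the required partition. ∎

To apply the lemma we need integer weights. In the $[-1,1]$ model, a nonempty sum of weights lies in $[-n^{-r-2},n^{-r-2}]$ with probability at most $n^{-r-2}$. There are $O(n^{r+1})$ sets of at most $r$ edges into a common node, so whp none of them has such a sum.

Multiply all weights by $n^{r+3}$ and round them. This preserves the signs of all these sums. On a good input each node has at most $r$ active parents, so no node changes its value. We use the rounded weights for the rest of this section.

*Proof of Theorem 1.* We may assume $\epsilon<\delta$. Apply Lemma 5 with $\epsilon/2$, using $O(n^{1-\delta+\epsilon/2})$ groups.

In each group choose $O(\log n)$ subsets with the following property: for each node $v$ of the group and any at most $r$ other nodes, some chosen subset contains $v$ and none of the others. Uniformly random subsets work, since each meets a given requirement with probability at least $2^{-r-1}$ and there are $\operatorname{poly}(n)$ requirements.

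For a chosen subset $B$, let $f_B$ be the OR of the outputs in $B$. Unfolding the net writes $f_B$ as a formula of depth $t+1$, with one leaf for each path from $V_0$ to $B$. On a good input at most $r$ leaves are on. By Lemma 6, $f_B$ is then a linear combination of $\operatorname{polylog}n$ threshold functions of $\mathbf 1_S$. These functions, over all $B$, form the hidden layer. It has $n^{1-\delta+\epsilon/2}\operatorname{polylog}n$ nodes.

On a good input at most $r$ outputs in each group are on. So $v$ is on exactly when $f_B=1$ for every chosen $B$ containing $v$. That is,
$$F(S)_v=\operatorname{sgn}\Big(1+\sum_{B\ni v}(f_B-1)\Big).$$
This is a single threshold function of the hidden layer.

It remains to remove the constant terms. In the first layer, replace $1$ by $\frac1k\sum_ax_a$. For the second layer, add one hidden node that is always on. Finally, rescale the weights into $[-1,1]$. ∎

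*Proof of Theorem 2(a).* Apply Lemma 5 with singleton groups. Divide the first $t-1$ layers of edges into $\lceil(t-1)/b\rceil$ blocks of at most $b$ layers.

Let $v$ be a node at the bottom of a block, and unfold it up to the top of that block. On a good input at most $r$ leaves are on, because distinct active leaves extend to distinct paths from $S$ to $v$. By Lemma 6, $v$ is a linear combination of $\operatorname{polylog}n$ threshold gates. These gates read only the at most $(2d)^b$ ancestors of $v$ at the top of the block.

Make the gates of each block into one layer. Wherever a gate reads a node at the bottom of the preceding block, substitute that node's linear combination. Add the original last layer, with the same substitution.

Each node has at most $(2d)^b$ ancestors and $(2d)^b$ descendants across a block, so the degree is $d^b\operatorname{polylog}n$. The new net equals $F$ on every good input. ∎

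**Remark 1.** Treating all $t$ layers as one block writes $h^{(t)}$ as an exact *linear* function of $n\operatorname{polylog}n$ threshold gates on good inputs. Any further layer can absorb this linear function. So the model with a dense real-valued last layer also collapses, to one threshold layer followed by a linear layer.

## 5 Sparse generators must be deep

We use the tail bound of Gavinsky, Lovett, Saks and Srinivasan [GLSS]. Let $X$ be a sum of $m$ Boolean functions of independent random variables, where each variable is read by at most $\kappa$ of the functions. Then
$$\Pr[\,|X-\mathbb EX|\ge u\,]\le2\exp\big(-2u^2/(\kappa m)\big). \tag{2}$$

Let $Y\in\{0,1\}^{V_t}$ be any function of independent random variables, which we call *sources*. Let $R_i$ be the set of outputs that read source $i$. Call the source *heavy* if $|R_i|\ge n/\log^7n$, and *light* otherwise.

**Lemma 7.** *Assume the conclusions of Lemma 4. Suppose that $\sum_i|R_i|\le nd^t/\log^3n$ and that the heavy sources jointly take at most $2^k$ values. Then the distribution $Q$ of $Y$ satisfies $\operatorname{ov}(P,Q)\le\exp(-\Omega(\log^2n))$.*

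*Proof.* For a top node $a$ and an output vector $y$, let $X_a(y)$ count the positive paths from $a$ that end at an output equal to $1$. Put
$$\operatorname{Dec}(y)=\{a:X_a(y)\ge D/2\}.$$
Apply Lemma 4 with $A=S$, together with copying. For every $k$-set $S$ we get
$$|S\cap\operatorname{Dec}(F(S))|\ge0.9k\qquad\text{and}\qquad |F(S)|=o(n). \tag{3}$$
We show that $Y$ is either dense or decodes into one of a few small sets.

STEP 1: *Few top nodes have a hub.* A light source $i$ is a *hub* for $a$ if at least $D/\log^2n$ positive paths from $a$ end in $R_i$. Let $A_i$ be the set of nodes with hub $i$, and put $m_0=\lfloor\beta n/(2d)^t\rfloor$.

Take any $A\subseteq A_i$ with $|A|\le m_0$. Solitary paths have distinct endpoints, so Lemma 4 gives
$$|R_i|\ge|A|\Big(\frac D{\log^2n}-O(\beta d^t)\Big)\ge\frac{|A|D}{2\log^2n}. \tag{4}$$
If $|A|=m_0$, the right side is $\Omega(n/\log^6n)$, which is impossible for a light source. Hence $|A_i|<m_0$, and (4) applies to $A_i$ itself. The number of top nodes with a hub is therefore at most
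$$\frac{2\log^2n}{D}\sum_i|R_i|=O(n/\log n).$$

STEP 2: *Fix the heavy sources.* Condition on their joint value $\zeta$.

Suppose first that $\mathbb E|Y|\ge n/200$. By (2) with $\kappa=n/\log^7n$, we have $|Y|\ge n/400$ except with probability $\exp(-\Omega(\log^7n))$. In this case put $T_\zeta=\emptyset$.

Otherwise $\sum_a\mathbb EX_a(Y)\le(1+o(1))Dn/200$. So at most $(1+o(1))n/50$ top nodes have $\mathbb EX_a(Y)>D/4$. Let $T_\zeta$ consist of these nodes and all nodes with a hub. Then $|T_\zeta|\le n/16$.

For $a\notin T_\zeta$, the variable $X_a(Y)$ is a sum of $(1+o(1))D$ Boolean functions, and each remaining source is read by fewer than $D/\log^2n$ of them. By (2), $X_a(Y)\ge D/2$ has probability $\exp(-\Omega(\log^2n))$. A union bound gives $\operatorname{Dec}(Y)\subseteq T_\zeta$ except with probability $\exp(-\Omega(\log^2n))$.

STEP 3: *Distinguish the distributions.* Let
$$\mathcal T=\{y:\ |y|\ge n/400,\ \text{ or }\operatorname{Dec}(y)\subseteq T_\zeta\text{ for some }\zeta\}.$$
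Step 2 shows that $Q(\mathcal T^c)\le\exp(-\Omega(\log^2n))$. By (3), the event $F(S)\in\mathcal T$ requires $0.9k$ elements of $S$ to lie in a single $T_\zeta$. A union bound over $\zeta$ and over the choice of those elements gives
$$P(\mathcal T)\le2^k\cdot2^k\cdot16^{-0.9k}=2^{-1.6k}.$$
Finally, $\operatorname{ov}(P,Q)\le P(\mathcal T)+Q(\mathcal T^c)$. ∎

*Proof of Theorem 2(b).* Suppose first that the top bits are independent. The sources are these bits and the private random variables. Each output reads at most $1+\Delta+\dots+\Delta^s\le2\Delta^s$ sources, so the first hypothesis of Lemma 7 holds.

If the fan-out is at most $\Delta$, then $|R_i|\le\Delta^s\le d^t\le n^{1-\delta}$, and no source is heavy. In the deterministic case with unrestricted fan-out, the sources are bits and at most $\Delta^s\log^7n\le k$ of them are heavy. Lemma 7 applies in both cases.

Now suppose that the top layer has fixed weight. Only $m\le n\Delta^s\le n^2$ top bits are connected to an output. Their joint law is a mixture, over $0\le j\le m$, of the uniform laws on vectors of weight $j$.

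The $j$th law is pointwise at most $m+1$ times the law of independent bits of bias $j/m$, because $j$ is a mode of that binomial distribution. Thus $Q\le(m+1)\sum_jQ_j$, where each $Q_j$ is covered by the independent case. It follows that
$$\operatorname{ov}(P,Q)\le(m+1)\sum_j\operatorname{ov}(P,Q_j)\le\exp(-\Omega(\log^2n)).\qquad∎$$

## 6 One layer needs exponential size

Throughout this section, $\gamma(t-2)>3\delta$. Consider a $2\times2$ array of $k$-sets $S_{00},S_{01},S_{10},S_{11}$, where the first index gives the row. Call the array *spread* if sets in the same row share at most $0.8k$ elements and sets in different rows share at most $0.3k$.

**Lemma 8.** *Whp, for every spread array, some output is on for $S_{00}$ and $S_{11}$ and off for $S_{01}$ and $S_{10}$.*

*Proof.* Condition on matrices $G_1,\dots,G_{t-2}$ that satisfy Lemma 4 down to layer $t-2$. Fix a spread array with union $U$. Put
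$$m=kd^{t-2},\qquad \mu=md/n=\lambda/d.$$
Let $R$ be the set of nodes of $V_{t-2}$ reachable from $U$. Then $|R|=O(m)$.

The sets
$$A=S_{00}\setminus(S_{10}\cup S_{11}),\qquad B=S_{01}\setminus S_{00}$$
are disjoint and have sizes at least $0.4k$ and $0.2k$. Apply Lemma 4 to $U$. It gives disjoint sets $A',B'\subseteq R$ of size $\Omega(m)$ whose nodes copy elements of $A$ and $B$, respectively, on all four inputs.

Expose $G_{t-1}$. Consider a node with exactly two parents in $R$: one in $A'$, with weight $w>0$, and one in $B'$, with weight at most $-w$. This node is on for $S_{00}$. It is off for $S_{01}$, because its negative parent is on. It is off for $S_{10}$ and $S_{11}$, because its positive parent is off.

Each node of $V_{t-1}$ has this form independently with probability $\Omega(\mu^2)$, since $|R|d/n=o(1)$. The symmetric construction gives nodes that are on only for $S_{11}$. By Chernoff bounds, except with probability $\exp(-\Omega(n\mu^2))$:

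- there are $\Omega(n\mu^2)$ nodes of each of the two kinds;
- the set $R'$ of children of $R$ has size $O(n\mu)$.

Expose $G_t$. Suppose an output has exactly two parents in $R'$, one of each kind, both with positive weight. Then it has the required pattern. Since $|R'|d/n=O(\lambda)=o(1)$, each output has this form independently with probability $\Omega(d^2\mu^4)$.

As $d\mu=\lambda\le1$, the total failure probability for this array is $\exp(-\Omega(nd^2\mu^4))$. Now
$$nd^2\mu^4=k\lambda^3d^{t-2}=\Theta\big(k\,n^{\gamma(t-2)-3\delta}\big)=\omega(k\log n).$$
A union bound over the at most $n^{4k}$ arrays finishes the proof. ∎

We also need two counting facts. For a fixed $k$-set $S$, uniformly in $0\le\sigma\le1$,
$$\#\{S':|S\cap S'|\ge\sigma k\}\le2^k\binom n{k-\lceil\sigma k\rceil}\le N^{1-\sigma+o(1)}. \tag{5}$$
Here we used $\log N\ge k\log(n/k)$ and $n/k\to\infty$.

Next, suppose $F(S)=F(S')$. By copying, no positive path from $S\triangle S'$ to $V_t$ is solitary for $S\cup S'$. Lemma 4 then gives $|S\triangle S'|=o(k)$. By (5),
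$$P(y)\le N^{-1+o(1)}\quad\text{for every }y. \tag{6}$$

*Proof of Theorem 3.* Assume the conclusions of Lemmas 4 and 8. Let $Y$ be the output of the generator, and put $K=N^{1/100}$.

Call $y$ *admissible* if $P(y)>0$ and $Q(y)\le KP(y)$. The other vectors have total $P$-measure at most $1/K$. Hence
$$\operatorname{ov}(P,Q)\le\Pr[Y\text{ is admissible}]+1/K. \tag{7}$$
By (6), every admissible $y$ has $Q(y)\le KN^{-1+o(1)}$. Choose a preimage $S(y)$ under $F$ for each admissible $y$. Distinct vectors get distinct sets.

STEP 1: *Stop when the output is partly determined.* A *run* is the sequence
$$(\xi_1,\dots,\xi_M,\theta_1,\dots,\theta_n),$$
of length $M'=M+n$. For a run with output $y$, let $p_i$ be the conditional probability of $Y=y$ given its first $i$ terms. If $y$ is admissible, then $p_0<N^{-1/4}$, while $p_{M'}=1$.

Call the run *surprising* if some $\xi_i$ takes a value of probability below $1/K$ given the earlier top bits, or some $Y_v$ takes a value of probability below $1/K$ given $\xi$. All these variables are binary, so surprising runs have probability at most $M'/K$.

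For $i\le M$ we have $p_{i-1}\ge\Pr[\xi_i\mid\xi_1,\dots,\xi_{i-1}]\,p_i$. For $i=M+v$ we have $p_{i-1}=\Pr[Y_v=y_v\mid\xi]\,p_i$. Thus $p_i\le Kp_{i-1}$ on every unsurprising run. If its output is admissible, then at the first index $i$ with $p_i\ge N^{-1/4}$,
$$N^{-1/4}\le p_i\le KN^{-1/4}. \tag{8}$$

Sort the unsurprising runs with admissible output into pieces $\Omega_{i,j}$. Here $i$ is this first index, and $j$ is the number of ones among the top bits in the first $i$ terms. There are at most $M'(M'+1)$ pieces.

STEP 2: *Exchange prefixes.* Fix a piece of positive probability. Split each run into its first $i$ terms $x$ and the remainder $z$. Condition on the top bits in $x$ having $j$ ones, and let $\pi$ be the probability of this event. For both kinds of top layer, $x$ and $z$ are now independent. Let $\alpha$ be the conditional probability of $\Omega_{i,j}$.

Draw two prefixes $x_0,x_1$ and two suffixes $z_0,z_1$ independently from these conditional laws. Two applications of Cauchy–Schwarz give
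$$\Pr[\text{all four runs }(x_a,z_c)\text{ lie in }\Omega_{i,j}]\ge\alpha^4.$$
When this happens, put $S_{ac}=S(Y(x_a,z_c))$.

The argument of $\operatorname{sgn}$ at an output $v$ has the form $\phi_v(x)+\psi_v(z)$. Its values at $(x_0,z_0)$ and $(x_1,z_1)$ therefore have the same sum as its values at $(x_0,z_1)$ and $(x_1,z_0)$. So $v$ cannot be on for the first two runs and off for the last two. By Lemma 8, the array $(S_{ac})$ is not spread.

STEP 3: *Large intersections are unlikely.* Consider first two runs in the same row. Fix the first run in the piece, with prefix $x$ and set $S$. By (5), at most $N^{0.2+o(1)}$ admissible vectors $y'$ have $|S(y')\cap S|>0.8k$. If the second run lies in the piece and has output $y'$, then (8) gives $\Pr[Y=y'\mid x]\le KN^{-1/4}$. So the probability that the second run lies in the piece and gives such an intersection is at most
$$N^{0.2+o(1)}\cdot KN^{-1/4}=KN^{-1/20+o(1)}.$$

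Now consider two runs in different rows. Fix the run in row $0$, lying in the piece, with set $S$. At most $N^{0.7+o(1)}$ admissible vectors $y'$ have $|S(y')\cap S|>0.3k$. If the run in row $1$ lies in the piece and has output $y'$, then (8) gives $\Pr[Y=y'\mid x_1]\ge N^{-1/4}$.

The prefix $x_1$ is independent of the fixed run, and the mean of $\Pr[Y=y'\mid x_1]$ is at most $Q(y')/\pi$. By Markov's inequality and a union bound, this case has probability at most
$$N^{0.7+o(1)}\cdot N^{1/4}\cdot KN^{-1+o(1)}/\pi=KN^{-1/20+o(1)}/\pi.$$

Summing over the six pairs of runs gives $\alpha^4\le KN^{-1/20+o(1)}/\pi$. Therefore
$$\Pr[\Omega_{i,j}]=\pi\alpha\le\big(KN^{-1/20+o(1)}\big)^{1/4}=N^{-1/100+o(1)}.$$
Sum over the pieces, add the surprising runs, and use (7). Since $n=N^{o(1)}$, the result is $M^2N^{-1/100+o(1)}$. ∎

**Remark 2.** Theorem 3 needs some condition on the parameters. If $kd^{t-1}=o(\sqrt n)$, then with probability $1-o(1)$ no two paths from $S$ merge before the last layer. In that case $h^{(t-1)}$ just counts positive paths from $S$. It is then linear in $\mathbf 1_S$, and one layer suffices. We do not claim that our condition is the best possible. In particular, it excludes $t=2$.

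## 7 Conclusions

In the random model of [ABGM], depth buys low degree. It does not reduce the number of nodes, since two dense layers produce almost the same data with fewer. If the degree is held near $d$, the data force all $t$ layers, even when the hidden variables and the gates may be redesigned. The depth of this model can thus be read from its distribution only in combination with a sparsity assumption.

Three questions remain. The bounds of Theorem 2 can differ by one layer. The exact boundary for one-layer generators lies somewhere between Theorem 3 and Remark 2. Finally, our lower bound limits the fan-in of each node, and we do not know whether depth $s$ requires about $nd^{t/s}$ edges in total when a few nodes may have very large fan-in.

## Appendix A: Random Graph Properties

*Proof of Lemma 4.* Part (i) follows from Chernoff bounds, since $\beta^2d=\omega(\log n)$.

Let $B$ be a nonempty subset of a layer other than the last, with $|B|d\le\beta n$. Its number of children is binomial, with mean
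$$n\big(1-(1-d/n)^{|B|}\big)\in\big[(1-\beta)|B|d,\ |B|d\big].$$
This number is below $(1-2\beta)|B|d$ with probability at most $\exp(-\beta^2|B|d/2)$. Each layer has at most $n^{|B|}$ sets of that size. So whp every such $B$ has at least $(1-2\beta)|B|d$ children.

Let $A$ be as in (ii). By (i), its descendants in $V_i$ number at most $|A|(2d)^i$, so the preceding bound applies to them for each $i<t$. The paths from $A$ to $V_j$ thus have at least $|A|((1-2\beta)d)^j$ distinct endpoints. By (i), there are at most $|A|((1+\beta)d)^j$ such paths.

An endpoint of $c\ge2$ paths contributes $c-1\ge c/2$ to the difference between the number of paths and the number of endpoints. Hence the number of paths that are not solitary is at most twice this difference, which is $O(\beta|A|d^j)$. ∎

*Proof of Lemma 5.* Let $\Gamma\subseteq V_j$ be a single node or a group. Let $\Gamma_i$ be its set of ancestors in $V_i$, with $\Gamma_j=\Gamma$. Expose the edges upward from $V_j$. Except with probability $\exp(-\Omega(d))$, every in-degree is at most $2d$, and then $|\Gamma_i|\le|\Gamma|(2d)^{j-i}$ for all $i$.

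The set $\Gamma_i$ is independent of $G_i$. Given a $\Gamma_i$ that satisfies this bound, the number of children in $\Gamma_i$ of a fixed node of $V_{i-1}$ is binomial, with mean
$$|\Gamma_i|d/n=O(n^{\delta-\epsilon}d^t/n)=O(n^{-\epsilon}).$$
Similarly, $|S\cap\Gamma_0|$ is hypergeometric, with mean $O(n^{\delta-\epsilon}\lambda)=O(n^{-\epsilon})$.

For either distribution, the probability of a value at least $c$ is at most the $c$th power of the mean. Take $c=\lceil5/\epsilon\rceil$. With probability $1-O(n^{-4})$, all these counts are below $c$. A path from $S$ to $\Gamma$ then has at most $c$ choices for its start and at most $c$ choices at each step. So there are at most $r=c^{t+1}$ such paths.

There are $O(n)$ sets $\Gamma$. Hence $S$ fails to be good with probability $O(n^{-3})$, jointly over the net and $S$. By Markov's inequality, whp the fraction of sets that are not good is at most $1/n$. ∎
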